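\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\impl}{\rightarrow}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\lfp}{\mathrm{lfp}}
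\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cl}{\mathrm{cl}}

\title{Fixed-point Theorems for Formula Equations\\ beyond the Horn Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Horn formula equation has a witness in first-order logic with least fixed points, FO[LFP].
We extend this theorem to all formula equations whose solutions can be merged by translating them
with first-order formulas, intersecting the results, and translating back.
We prove a converse for classes of equations given by finitely many first-order shapes, with
arbitrary constraints and unknowns of positive arity: all members of such a class have FO[LFP]
witnesses iff a local merging rule preserves the shapes, iff all valid members always have
automorphism-invariant solutions.
For quantifier-free shapes in the unknowns alone, such as clauses, this is decidable.
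For these shapes we also settle the case of finite structures.
There too invariant solutions suffice for FO[LFP] witnesses, without order or counting, and
strictly more classes are covered.
\end{abstract}

\section{Introduction}

A formula equation $\exists\ov X\,\psi$ asks for predicates $\ov X$ that satisfy a first-order
formula $\psi$.
Constrained Horn clause solving, invariant generation, and second-order quantifier elimination all
lead to problems of this kind.
A particularly useful answer is a \emph{witness}: a tuple of formulas which defines a solution in
every structure in which there is one.

The fixed-point theorem of Hetzl and Kloibhofer~\cite{HK21} provides a witness in FO[LFP] for every
Horn and every dual Horn formula equation.
They later extended it to abstract interpretation~\cite{HK25}.
Fixed-point witnesses are also given by the lemma of Nonnengart and Sza{\l}as~\cite{NS98}, by van
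Benthem's theorem on formulas preserved under intersections~\cite{vB05}, and, for clause sets on
which the SCAN algorithm terminates, by the construction of Achammer, Hetzl, and
Schmidt~\cite{AHS26}.
These results give sufficient conditions for a witness.
They do not say which other forms of clauses or formulas admit a fixed-point theorem.

In this paper we answer this question.
We first prove a fixed-point theorem for every formula equation that is closed under a
\emph{merging rule} (Theorem~\ref{thm.fp}).
No syntactic restriction is placed on $\psi$, and the Horn and dual Horn theorems are the cases
where the rule is intersection or union.
We then consider the classes obtained by fixing finitely many first-order \emph{shapes} in unknowns
of positive arity and allowing arbitrary constraints, in the same way as constrained Horn clauses
are obtained from Horn clauses.
For these classes our theorem is optimal (Theorem~\ref{thm.converse}): either one merging rule
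applies to the whole class, or some valid member has, in some structure, no solution invariant
under automorphisms, and hence no witness in any isomorphism-invariant logic.
For \emph{open} shapes, i.e., quantifier-free formulas in the unknowns alone, one can decide which
case holds.
Finally, we determine the sets of open shapes that have FO[LFP] witnesses on finite structures
(Theorem~\ref{thm.finite}).
There are more of them, and a different construction is needed, but symmetry is again the only
obstruction.

The first theorem builds on van Benthem's preservation theorem~\cite{vB05}, and the second on the set
functions of constraint satisfaction~\cite{FV98,DP99}.
The third uses the bounded width theorem of Barto and Kozik~\cite{BK14,BK16} and an idea of
Brady~\cite{BradyVague}.

Section~\ref{sec.rules} introduces merging rules.
We prove the fixed-point theorem in Section~\ref{sec.fp} and its converse in
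Section~\ref{sec.converse}.
Section~\ref{sec.app} applies both to constrained clauses, and Section~\ref{sec.finite} treats
finite structures.

\section{Formula equations and merging rules}\label{sec.rules}

We work in first-order logic with equality over a language $\calL$, which we may take to be finite.
A \emph{formula equation} is a sentence $\exists\ov X\,\psi(\ov X)$ where $\ov X=X_1,\ldots,X_n$ are
predicate variables and $\psi$ is first-order.
An \emph{interpretation} on a set $M$ is a tuple $\ov R$ of relations on $M$ with the arities of
$\ov X$.
It is a \emph{solution in} the structure $\calM$ if $\calM\models\psi(\ov R)$, and it is
\emph{invariant} if every automorphism of $\calM$ preserves it.
Inclusions and intersections of tuples are taken componentwise.
We write $[r]=\{1,\ldots,r\}$ and regard an $r$-tuple as a map with domain $[r]$.

A tuple $\Phi=(\varphi_j(\ov Y,\ov{y_j}))_{j=1}^m$ of formulas in which $\ov Y$ occurs only positively
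induces a monotone operator $F_\Phi$ in every structure.
The predicate $[\lfp_{Y_j}\,\Phi]$ denotes the $j$-th component of its least fixed point, and FO[LFP]
is first-order logic closed under this construction.
A tuple $\ov\chi$ of formulas without parameters is a \emph{witness} of $\exists\ov X\,\psi$ if
$\models\exists\ov X\,\psi\liff\psi(\ov\chi)$.
It is a \emph{witness on finite structures} if this equivalence holds in all finite structures.
In particular, a witness of a valid equation satisfies $\models\psi(\ov\chi)$.

\begin{definition}
A \emph{merging rule} $\rho=(\ov\theta,\ov\alpha)$ consists of first-order formulas
$\theta_j(\ov X,\ov{y_j})$ for $j\in[m]$ and $\alpha_i(\ov Y,\ov{x_i})$ for $i\in[n]$.
Here $Y_j$ is a new predicate variable of arity $|\ov{y_j}|$, and $|\ov{x_i}|$ is the arity of $X_i$.
In a given structure we write $\ov\theta(\ov R)$ and $\ov\alpha(\ov S)$ for the tuples of relations
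defined by these formulas.
For a non-empty set $\calF$ of interpretations let
\[
\rho(\calF)=\ov\alpha\Big(\bigcap_{\ov R\in\calF}\ov\theta(\ov R)\Big).
\]
A formula equation is \emph{closed under} $\rho$ if, in every structure, $\rho(\calF)$ is a solution
whenever $\calF$ is a non-empty set of solutions.
\end{definition}

If $\ov\theta$ and $\ov\alpha$ are the identity, then $\rho$ is intersection.
If both are negation, then $\rho$ is union.
Horn formula equations are closed under the former and dual Horn formula equations under the latter.
Every formula covered by the fixed-point lemma of~\cite{NS98} is closed under one of the two as well.

\begin{example}\label{ex.switch}
Let $Z$ be unary and $X$ binary.
Consider equations built, with arbitrary constraints, from Horn clauses in $Z$, unit clauses in $X$,
and the clauses
\[
Z(x)\land X(x,u)\land X(x,v)\impl X(x,w),\qquad
X(x,w)\impl Z(x)\lor X(x,u)\lor X(x,v).
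\]
This clause set is neither Horn nor dual Horn, even after replacing predicates by their negations.
Given solutions $(Z_\iota,X_\iota)_{\iota\in I}$, put $Z^*=\bigcap_\iota Z_\iota$ and
\[
X^*(x,u)\quad\text{iff}\quad
\forall\iota\,\big(Z_\iota(x)\land X_\iota(x,u)\big)\ \lor\
\exists\iota\,\big(\neg Z_\iota(x)\land X_\iota(x,u)\big).
\]
This is a merging rule with $\ov\theta=(Z(x),\ Z(x)\land X(x,u),\ Z(x)\lor\neg X(x,u))$.
For $x\in Z^*$ it intersects the sets $X_\iota(x,\cdot)$.
For $x\notin Z^*$ it takes the union of those with $x\notin Z_\iota$.
Hence it preserves all of the clauses.
\end{example}

\section{The fixed-point theorem}\label{sec.fp}

A \emph{Horn condition} is a sentence of the form
$\forall\ov y\,(\varphi(\ov Y,\ov y)\impl Y_j(\ov y))$ or $\neg\varphi(\ov Y)$, where $\varphi$ is any
first-order formula in which $\ov Y$ occurs only positively.
By taking disjunctions, a finite conjunction of Horn conditions can be written as
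\begin{equation}\label{eq.eta}
\eta(\ov Y)\quad\equiv\quad\neg\varphi_0(\ov Y)\land
\bigwedge_{j=1}^m\forall\ov{y_j}\,\big(\varphi_j(\ov Y,\ov{y_j})\impl Y_j(\ov{y_j})\big).
\end{equation}
We call $\eta$ a \emph{generalised Horn formula} and put $\Phi_\eta=(\varphi_j)_{j=1}^m$.

We use two classical results.
By Lyndon's interpolation theorem~\cite{Lyndon59}, a valid first-order implication has an interpolant
in which a relation symbol other than equality occurs positively (negatively) only if it does so on
both sides.
By~\cite{BS76}, every structure in a finite language is elementarily equivalent to a
\emph{resplendent} structure $\mathcal N$: if a sentence with new relation symbols and parameters
$\ov a$ is consistent with the theory of $(\mathcal N,\ov a)$, then it holds in an expansion of
$\mathcal N$.
The following lemma is an interpolation form of the preservation theorem of~\cite{vB05}.

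\begin{lemma}\label{lem.interpol}
The equation $\exists\ov X\,\psi$ is closed under $\rho=(\ov\theta,\ov\alpha)$ iff there is a
generalised Horn formula $\eta$ such that
\[
\text{\upshape(a)}\quad\models\psi(\ov X)\impl\eta(\ov\theta(\ov X))\qquad\text{and}\qquad
\text{\upshape(b)}\quad\models\eta(\ov Y)\impl\psi(\ov\alpha(\ov Y)).
\]
In this case $\eta$ can be computed from $\psi$ and $\rho$.
\end{lemma}
\begin{proof}
By monotonicity, Horn conditions are preserved under non-empty intersections.
So (a) and (b) imply closure under $\rho$.

Conversely, assume closure under $\rho$.
Let $T$ be the set of all Horn conditions $\kappa(\ov Y)$ with
$\models\psi(\ov X)\impl\kappa(\ov\theta(\ov X))$.
We claim that $T\models\psi(\ov\alpha(\ov Y))$.
It suffices to check this in a resplendent model $(\calM,\ov S)$ of $T$.
Let
\[
\delta(\ov X,\ov Y)\quad\equiv\quad\psi(\ov X)\land
\bigwedge_{j=1}^m\forall\ov{y_j}\,\big(Y_j(\ov{y_j})\impl\theta_j(\ov X,\ov{y_j})\big)
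\]
and $\calF=\{\ov R\mid\calM\models\delta(\ov R,\ov S)\}$.
Note that $\ov Y$ occurs only negatively in $\delta$.

Suppose that $\ov a\in\theta_j(\ov R)$ for all $\ov R\in\calF$.
Then $(\calM,\ov S)$ has no expansion satisfying $\delta\land\neg\theta_j(\ov X,\ov a)$.
By resplendency and compactness there is a formula $\beta(\ov Y,\ov y)$ without $\ov X$ such that
$\calM\models\beta(\ov S,\ov a)$ and, for new constants $\ov c$,
\[
\models\beta(\ov Y,\ov c)\impl\big(\delta(\ov X,\ov Y)\impl\theta_j(\ov X,\ov c)\big).
\]
Let $\varphi(\ov Y,\ov c)$ be a Lyndon interpolant.
It does not contain $\ov X$, it contains $\ov Y$ only positively, and
$\calM\models\varphi(\ov S,\ov a)$.
Since $\delta(\ov X,\ov\theta(\ov X))$ is equivalent to $\psi(\ov X)$, substituting $\ov\theta(\ov X)$
for $\ov Y$ in the valid formula $\varphi\impl(\delta\impl\theta_j)$ shows that
$\forall\ov y\,(\varphi(\ov Y,\ov y)\impl Y_j(\ov y))$ belongs to $T$.
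Therefore $\ov a\in S_j$.

If $\calF$ were empty, the same argument with $\bot$ in place of $\theta_j$ would give a sentence
$\varphi(\ov Y)$ which is true in $(\calM,\ov S)$ although $\neg\varphi\in T$.
So $\calF$ is a non-empty set of solutions, and
$\bigcap_{\ov R\in\calF}\ov\theta(\ov R)=\ov S$.
Hence $\ov\alpha(\ov S)=\rho(\calF)$ is a solution, which proves the claim.

By compactness a finite conjunction $\eta$ of members of $T$ satisfies (b), and it satisfies (a) by
the definition of $T$.
As (a) and (b) are first-order validities, $\eta$ can be found by enumerating proofs.
\end{proof}

\begin{theorem}[Fixed-point theorem]\label{thm.fp}
Let $\exists\ov X\,\psi$ be a formula equation that is closed under a merging rule
$(\ov\theta,\ov\alpha)$.
Let $\eta$ be as in Lemma~\ref{lem.interpol} and let $\mu_j=[\lfp_{Y_j}\,\Phi_\eta]$ for $j\in[m]$.
Then
\begin{enumerate}
\item $\models\exists\ov X\,\psi\liff\psi(\ov\alpha(\ov\mu))$, and
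\item if $\ov R$ is a solution in a structure $\calM$, then $\ov\mu\subseteq\ov\theta(\ov R)$ in $\calM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ov R$ be a solution in $\calM$.
By (a) we have $F_{\Phi_\eta}(\ov\theta(\ov R))\subseteq\ov\theta(\ov R)$, which gives~2.
As $\varphi_0$ is monotone and false for $\ov\theta(\ov R)$, it is false for $\ov\mu$.
Being a fixed point, $\ov\mu$ also satisfies the other conjuncts of~(\ref{eq.eta}).
So (b) yields $\calM\models\psi(\ov\alpha(\ov\mu))$.
The other direction of~1 is trivial.
\end{proof}

For the intersection rule, Theorem~\ref{thm.fp} says that $\ov\mu$ is the least solution, and for Horn
formula equations this is the theorem of~\cite{HK21}.
The extension to abstract interpretation carries over too.

\begin{corollary}\label{cor.abstract}
In the situation of Theorem~\ref{thm.fp}, fix a structure $\calM$ and a set $\calK$ of interpretations
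such that the rule maps every non-empty subset of $\calK$ to an element of $\calK$.
Put
\[
\cl(\ov S)=\bigcap\{\ov\theta(\ov R)\mid\ov R\in\calK,\ \ov S\subseteq\ov\theta(\ov R)\},
\]
where the empty intersection consists of the full relations, and let $\ov S^{\#}$ be the least fixed
point of $\cl\circ F_{\Phi_\eta}$.
If $\ov R\in\calK$ is a solution, then $\ov S^{\#}\subseteq\ov\theta(\ov R)$, and
$\ov\alpha(\ov S^{\#})$ is a solution that belongs to $\calK$.
\end{corollary}
\begin{proof}
By (a), $\cl(F_{\Phi_\eta}(\ov\theta(\ov R)))\subseteq\ov\theta(\ov R)$.
So $\ov S^{\#}\subseteq\ov\theta(\ov R)$, and $\varphi_0$ is false for $\ov S^{\#}$.
Moreover $F_{\Phi_\eta}(\ov S^{\#})\subseteq\cl(F_{\Phi_\eta}(\ov S^{\#}))=\ov S^{\#}$.
Thus $\ov\alpha(\ov S^{\#})$ is a solution by (b).
It belongs to $\calK$ because $\ov S^{\#}=\cl(\ov S^{\#})$ is an intersection over a non-empty subset
of $\calK$.
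\end{proof}

The concretisations of a Galois connection are closed under intersections.
Taking them for $\calK$, with $\psi$ Horn and $\rho$ intersection, we obtain the least solution in an
abstract domain, as in~\cite{HK25}.

\section{A converse of the fixed-point theorem}\label{sec.converse}

A constrained Horn clause consists of a Horn clause in the unknowns and an arbitrary constraint.
We now replace the Horn clause by any first-order formula.
From here on all $X_i$ have positive arity, and $k$ is the largest of these arities.

\begin{definition}
A \emph{shape} is a first-order formula $\gamma(x_1,\ldots,x_l)$, $l\geq1$, built from $\ov X$,
equality, and possibly further relation symbols, called \emph{placeholders}.
It is \emph{open} if it contains neither quantifiers nor placeholders.

Let $\varphi(\ov y)$, $\delta(\ov y,z)$, and, for each placeholder $P$, $\xi_P(\ov y,\ov z)$ be
first-order formulas without predicate variables, and let $t_1,\ldots,t_l$ be terms in $\ov y$.
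Obtain $\gamma'$ from $\gamma(\ov t)$ by relativising its quantifiers to
$\delta(\ov y,z)\lor\bigvee_j z=t_j$ and then replacing each $P(\ov z)$ by $\xi_P(\ov y,\ov z)$.
Then $\forall\ov y\,(\varphi\impl\gamma')$ is an \emph{instance} of $\gamma$ with \emph{constraint}
$\varphi$.
For a finite set $\Gamma$ of shapes, a \emph{$\Gamma$-equation} is a formula equation
$\exists\ov X\,\psi$, over any language, where $\psi$ is a conjunction of instances of shapes in
$\Gamma$.
\end{definition}

An instance of an open shape is simply a sentence $\forall\ov y\,(\varphi\impl\gamma(\ov t))$.
So Horn formula equations are the case where $\Gamma$ consists of Horn clauses.

A \emph{test} on a set $M$ is a tuple $(\gamma,S,\ov Q,\ov a)$ where $\gamma\in\Gamma$,
$S\subseteq M$, $\ov Q$ interprets the placeholders on $S$, and $\ov a\in S^l$.
An interpretation $\ov R$ \emph{passes} the test if $(S,\ov Q,\ov R|S)\models\gamma(\ov a)$.
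In a given structure a $\Gamma$-equation imposes a set of tests, and its solutions are the
interpretations that pass all of them.

Let $A_r$ be the finite set of all interpretations on $[r]$.
For an injective tuple $\ov a\in M^r$, the \emph{diagram} $\ov R|\ov a\in A_r$ is the pull-back of
$\ov R$ along $\ov a$.
We put $\calF|\ov a=\{\ov R|\ov a\mid\ov R\in\calF\}$.
Every tuple $\ov b$ can be written uniquely as $\ov a\circ\pi$, where $\ov a$ lists the distinct
entries of $\ov b$ in order of first occurrence.

\begin{definition}
A \emph{local rule} $\rho$ is given by a table which determines, from $i$, $\pi$, and the set
$\calF|\ov a$, whether $X_i(\ov a\circ\pi)$ is true in $\rho(\calF)$.
It \emph{preserves} $\Gamma$ if, for all non-empty $\calF$, the interpretation $\rho(\calF)$ passes
every test that all members of $\calF$ pass.
\end{definition}

There are only finitely many local rules for $\ov X$, and they commute with restriction to subsets.
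Each of them is a merging rule with quantifier-free formulas.
Indeed, for $r\leq k$ and $\tau\in A_r$ let
\begin{equation}\label{eq.theta}
\theta_\tau(\ov X,\ov y)\quad\text{say that $\ov y$ is not an injective tuple with diagram $\tau$.}
\end{equation}
If $Y_\tau=\bigcap_{\ov R\in\calF}\theta_\tau(\ov R)$, then
$\calF|\ov a=\{\tau\mid\neg Y_\tau(\ov a)\}$, so $\ov\alpha$ only has to look this set up in the table.

The next lemma forces a solution to be symmetric.
Let $\calB$ be a structure for the relation symbols $\ov X$ with domain $B$, let $I$ be a non-empty
set, and let $U=B^I$.
For $\iota\in I$ define the interpretation $\ov R^\iota$ on $U$ by $\ov u\in R_i^\iota$ iff
$\calB\models X_i(\ov u(\iota))$.
Let $G$ be the wreath product of $\mathrm{Aut}(\calB)$ and $\mathrm{Sym}(I)$.
An element $g=((g_\iota)_{\iota\in I},p)$ acts on $I$ by $p$ and on $U$ by
$(gu)(p\iota)=g_\iota(u(\iota))$, so it maps $\ov R^\iota$ to $\ov R^{p\iota}$.

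\begin{lemma}\label{lem.sym}
There are a valid $\Gamma$-equation and a structure $\calM$ containing $U$, finite if $B$ and $I$ are
finite, with the following property.
Every invariant solution in $\calM$ restricts to a $G$-invariant interpretation $\ov R^*$ on $U$ which
passes every test on $U$ that all $\ov R^\iota$ pass.
\end{lemma}
\begin{proof}
Let $\calT$ be the set of tests on $U$ that all $\ov R^\iota$ pass.
Since $G$ permutes the $\ov R^\iota$, it acts on $\calT$.
Let $\calM$ have the disjoint union of $U$, $I$, and $\calT$ as its domain, with the following
relations.
For $t=(\gamma,S,\ov Q,\ov a)\in\calT$ we make $C_\gamma(t,\ov a)$ true, $D(t,z)$ true for $z\in S$,
and $P'(t,\ov z)$ true for those $\ov z$ that satisfy the placeholder $P$ under $\ov Q$.
For $\iota\in I$ we make $E_i(\iota,\ov u)$ true for $\ov u\in R_i^\iota$.
All other atoms are false.
Then $G$ acts on $\calM$ by automorphisms.

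Let $\psi_0$ be the conjunction, over $\gamma\in\Gamma$, of the instances
$\forall t\,\forall\ov x\,(C_\gamma(t,\ov x)\impl\gamma')$ formed with the terms $\ov x$, with
$\delta=D(t,z)$, and with $\xi_P=P'(t,\ov z)$.
In $\calM$ it imposes exactly the tests in $\calT$.
Let $\varepsilon$ be the first-order sentence $\exists w\,\psi_0(E_1(w,\cdot),\ldots,E_n(w,\cdot))$,
and obtain $\psi$ from $\psi_0$ by conjoining $\varepsilon$ to every constraint.
Then $\psi$ is equivalent to $\varepsilon\impl\psi_0$, so $\exists\ov X\,\psi$ is a valid
$\Gamma$-equation.
As $\calM\models\varepsilon$, its solutions in $\calM$ pass all tests in $\calT$.
\end{proof}

\begin{theorem}[Characterisation theorem]\label{thm.converse}
For a finite set $\Gamma$ of shapes in unknowns of positive arity the following are equivalent:
\begin{enumerate}
\item Every $\Gamma$-equation has a witness in FO[LFP].
\item Every valid $\Gamma$-equation has an invariant solution in every structure.
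\item Some local rule preserves $\Gamma$.
\end{enumerate}
If all shapes in $\Gamma$ are open, it is decidable whether these conditions hold.
\end{theorem}
\begin{proof}
If a local rule preserves $\Gamma$, then every $\Gamma$-equation is closed under it.
So 3 implies~1 by Theorem~\ref{thm.fp}.
Relations definable without parameters are invariant, so 1 implies~2.

Assume~2.
Let $\calB$ be the Fra\"iss\'e limit of the class of all finite $\ov X$-structures.
Every countable $\ov X$-structure embeds into $\calB$, and every isomorphism between finite
substructures of $\calB$ extends to an automorphism.
Let $I=\Nat$ and take $\ov R^*$ from Lemma~\ref{lem.sym}.

Call $\ov u\in U^r$ \emph{good} if every $\ov u(\iota)$ is injective and every member of
$D(\ov u)=\{\ov R^\iota|\ov u\mid\iota\in\Nat\}$ is attained for infinitely many $\iota$.
Every non-empty subset of $A_r$ is $D(\ov u)$ for a good $\ov u$.
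Good tuples $\ov u,\ov v$ with $D(\ov u)=D(\ov v)$ lie in the same $G$-orbit: first permute $\Nat$ so
that the diagrams agree in each coordinate, then apply an automorphism of $\calB$ in each coordinate.
Hence, for good $\ov u$, the truth value of $R_i^*(\ov u\circ\pi)$ depends only on $i$, $\pi$, and
$D(\ov u)$.
Let $\rho$ be the local rule with this table.

Suppose that all members of a non-empty set $\calF$ pass a test $(\gamma,S,\ov Q,\ov a)$ and that
$\rho(\calF)$ does not.
We may restrict everything to $S$.
The supposition is then a first-order statement about the structure with the two sorts $S$ and
$\calF$, the relations $\ov Q$, the constants $\ov a$, and the relations ``$\ov b\in R_i$'' between
tuples $\ov b$ from $S$ and elements $\ov R$ of $\calF$.
By the L\"owenheim--Skolem theorem we may assume that $S$ and $\calF$ are countable.

List $\calF$ as $(\ov F^\iota)_{\iota\in\Nat}$ so that each member occurs infinitely often, and choose
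embeddings $e_\iota:(S,\ov F^\iota)\to\calB$.
Identify $s\in S$ with $(e_\iota(s))_{\iota\in\Nat}\in U$.
Then $\ov R^\iota|S=\ov F^\iota$, so all $\ov R^\iota$ pass the test, and hence $\ov R^*$ passes it.
Every injective tuple $\ov u$ from $S$ is good and has $D(\ov u)=\calF|\ov u$.
Therefore $\ov R^*|S=\rho(\calF)$, a contradiction.
This proves~3.

For open shapes it suffices to consider tests where $S$ consists of the entries of $\ov a$.
Up to isomorphism there are finitely many such tests and finitely many sets $\calF$ on them, so~3 can
be decided by trying all tables.
\end{proof}

\section{Applications to constrained clauses}\label{sec.app}

In this section and the next, $\Gamma$ is a finite set of open shapes unless stated otherwise, and
$\ell\geq k$ bounds the number of variables of its members.
We first show that every class of this kind which admits a fixed-point theorem can be handed to a
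solver for ordinary constrained Horn clauses, even if one asks for first-order solutions.

\begin{corollary}\label{cor.chc}
Let $\Gamma$ be a finite set of open shapes that satisfies the conditions of
Theorem~\ref{thm.converse}.
From a $\Gamma$-equation $\exists\ov X\,\psi$ one can compute an equivalent Horn formula equation
$\exists\ov Y\,\eta$, in the sense of~\cite{HK21}, and quantifier-free formulas that translate the
solutions of each equation into solutions of the other.
In particular, for every theory $T$, there are first-order formulas $\ov\chi$ with
$T\models\psi(\ov\chi)$ iff there are first-order formulas $\ov{\chi}'$ with
$T\models\eta(\ov{\chi}')$.
\end{corollary}
\begin{proof}
Let $\rho=(\ov\theta,\ov\alpha)$ be a local rule preserving $\Gamma$, where we now include the
formulas~(\ref{eq.theta}) for all $r\leq\ell$.
Let $\mathrm{bad}_\tau(\ov y)$ be the first-order formula which says that $\psi$ imposes, on entries of
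$\ov y$, a test that the diagram $\tau$ fails.
For all $r\leq\ell$, injections $\sigma:[s]\to[r]$, $\tau\in A_r$, and $\tau'\in A_s$, let $\eta$
contain the following clauses, each with the constraint that $\ov y$ is injective:
\begin{align*}
\mathrm{bad}_\tau(\ov y)&\impl Y_\tau(\ov y), &
Y_{\tau|\sigma}(\ov y\circ\sigma)&\impl Y_\tau(\ov y),\\
\bigwedge_{\upsilon\in A_r}Y_\upsilon(\ov y)&\impl\bot, &
\bigwedge_{\upsilon\in A_r,\ \upsilon|\sigma=\tau'}Y_\upsilon(\ov y)&\impl Y_{\tau'}(\ov y\circ\sigma).
\end{align*}
If $\ov R$ solves $\psi$, then $\ov\theta(\ov R)$ satisfies these clauses by~(\ref{eq.theta}).
Conversely, let $\ov S$ satisfy them and put $D(\ov a)=\{\tau\in A_r\mid\ov a\notin S_\tau\}$ for
injective $r$-tuples $\ov a$.
By the clauses on the left, $D(\ov a)$ is non-empty and its members pass all tests imposed on entries
of $\ov a$.
By those on the right, $D(\ov a\circ\sigma)=D(\ov a)|\sigma$.
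Hence $\ov\alpha(\ov S)|\ov a=\rho(D(\ov a))$, which passes these tests as well.
\end{proof}

If only the propositional form of the clauses is restricted, the answer is a short list.
Let $\Delta$ be a finite set of satisfiable propositional formulas.
A \emph{$\Delta$-equation} is a formula equation whose conjuncts have the form
$\forall\ov y\,(\varphi\impl\beta(X_{i_1}(\ov{t_1}),\ldots,X_{i_l}(\ov{t_l})))$, with $\beta\in\Delta$
and a constraint $\varphi$.

\begin{corollary}\label{cor.boolean}
All $\Delta$-equations have witnesses in FO[LFP] iff one of the following holds:
all members of $\Delta$ are equivalent to Horn formulas;
all are equivalent to dual Horn formulas;
all are satisfied by the constant assignment $0$;
all are satisfied by the constant assignment $1$.
\end{corollary}
\begin{proof}
In these four cases the equations are closed under intersection, union, or a constant rule.
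Conversely, apply Theorem~\ref{thm.converse} to the shapes $\beta(X(x_1),\ldots,X(x_l))$ with one
unary $X$.
A local rule is then a map $f:\{\{0\},\{1\},\{0,1\}\}\to\{0,1\}$.
If $f(\{0\})=f(\{1\})=c$, then merging a single model of $\beta$ shows that the constant assignment $c$
satisfies $\beta$.
If $f(\{0\})=1$ and $f(\{1\})=0$, then the models of each $\beta$ are closed under complement, and we
may replace $f$ by $1-f$.
In the remaining case $f$ is the minimum or the maximum.
Closure of the models under minimum (maximum) characterises the Horn (dual Horn) formulas,
see~\cite{Schaefer78}.
\end{proof}

Thus two of Schaefer's tractable classes, the 2-clauses and the linear equations modulo~2, have no
fixed-point theorem.
The corollary also shows that the arguments of the unknowns matter.
The equations of Example~\ref{ex.switch} have witnesses, but the propositional forms of their clauses
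fall under none of the four cases.

\section{A fixed-point theorem for finite structures}\label{sec.finite}

The proof of Theorem~\ref{thm.converse} repeats each solution infinitely often, so that multiplicities
cannot matter.
In a finite structure an invariant solution may depend on how many solutions have a given diagram.
Although FO[LFP] cannot count, we will see that it can always find some solution in this situation.

An $N$-ary \emph{polymorphism} of a relational structure $\calA$ is a homomorphism
$s:\calA^N\to\calA$.
It is \emph{symmetric} if its value does not depend on the order of the arguments, and
\emph{idempotent} if $s(a,\ldots,a)=a$ for all $a$.

\begin{definition}
The structure $\calA_\Gamma$ has the disjoint union of $A_1,\ldots,A_\ell$ as its domain.
For every $r\leq\ell$ it has the unary relation $A_r$, the binary relation
$\{(\tau,\tau|\sigma)\mid\tau\in A_r\}$ for each injection $\sigma:[s]\to[r]$, and the unary relation
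$A_{r,\gamma,\pi}=\{\tau\in A_r\mid\tau\models\gamma(\pi)\}$ for each
$\gamma(x_1,\ldots,x_l)\in\Gamma$ and $\pi\in[r]^l$.
\end{definition}

For a binary relation $L$ and a set $B$ let $B+L=\{b\mid(a,b)\in L\text{ for some }a\in B\}$ and
$B-L=B+L^{-1}$.
Consider a finite simple graph without isolated vertices, with a non-empty set $D_x$ for each vertex
and relations $L_{xy}=L_{yx}^{-1}$ with projections $D_x$ and $D_y$ for each edge.
For a walk $p$ define $B+p$ by adding the relations along $p$, and let $-p$ be the reverse walk.
These data form a \emph{weak Prague instance}~\cite[Definition~5.3]{BK16} if, for all vertices $x$,
all $B\subseteq D_x$, and all closed walks $p,p'$ at $x$,
\begin{itemize}
\item[(P2)] $B+p=B$ implies $B-p=B$, and
\item[(P3)] $B+p+p'=B$ implies $B+p=B$.
\end{itemize}
An idempotent symmetric operation is a weak near-unanimity operation.
A structure as in the next theorem therefore has bounded width~\cite{BK14}.
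The first assertion is the Datalog formulation of bounded width~\cite{FV98}, and the second
is~\cite[Theorem~5.5]{BK16}.

\begin{theorem}[Barto and Kozik]\label{thm.bk}
Let $\calC$ be a finite structure with finitely many relations that has idempotent symmetric
polymorphisms of all arities.
\begin{enumerate}
\item The class of finite structures with a homomorphism to $\calC$ is definable in FO[LFP].
\item For every weak Prague instance whose relations $L_{xy}$ are relations of $\calC$ there is a map
$z$ with $(z(x),z(y))\in L_{xy}$ for all edges.
\end{enumerate}
\end{theorem}

Fix a finite set $C$ with idempotent symmetric operations $s_N:C^N\to C$ for all $N\geq1$.
Call a relation on $C$ \emph{closed} if all $s_N$ preserve it.
A \emph{ranked set} is a pair $(D,\rk)$ where $D\subseteq C$ is non-empty and closed and
$\rk:\powset(D)\to\Nat$.
Its \emph{order type} consists of $D$ and the preorder $\{(B,B')\mid\rk(B)\leq\rk(B')\}$.
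A set $B$ is \emph{$L$-tight} if $B+L-L=B$.
A \emph{link} from $(D,\rk)$ to $(D',\rk')$ is a closed binary relation $L$ with projections $D$ and
$D'$ such that
\begin{itemize}
\item $\rk(B)\leq\rk'(B+L)$ for all $B\subseteq D$, with equality only if $B$ is $L$-tight, and
\item $\rk'(B')\leq\rk(B'-L)$ for all $B'\subseteq D'$, with equality only if $B'$ is $L^{-1}$-tight.
\end{itemize}
One may think of $\rk(B)$ as the number of solutions with a value in $B$.
The following lemma shows that comparing ranks is enough to choose values consistently.
Using preorders on subsets together with weak Prague instances and Ramsey's theorem is an idea of
Brady~\cite{BradyVague}.
The covering construction follows the proof of M.~Hall's theorem on free groups~\cite{Hall49}.

\begin{lemma}\label{lem.round}
There is a map $f$ from ranked sets to $C$ which depends only on the order type and satisfies
$(f(u),f(v))\in L$ for every link $L$ from $u$ to $v$.
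\end{lemma}
\begin{proof}
Fix $d\geq1$ and let $V$ be the finite set of ranked sets with ranks in $[d]$.
We first construct a map $g:V\to C$ that satisfies all links within $V$.

Let $(u_j,L_j,v_j)$, $j\in[q]$, list these links.
The map $B\mapsto B+L_j$ is injective on the $L_j$-tight sets, since $B=B+L_j-L_j$ for them.
Extend it to a permutation $\pi_j$ of $\powset(C)$.
Let $H=\mathrm{Sym}(\powset(C))\times\mathbb Z_{2q+1}$ and $h_j=(\pi_j,j)\in H$.
We define an instance on $V\times H$.
The vertex $(u,h)$ carries the underlying set of $u$.
For all $j$ and $h$ we join $(u_j,h)$ to $(v_j,h_jh)$ by an edge that carries $L_j$ in this direction.
The graph is simple because the residues $\pm1,\ldots,\pm q$ are distinct and non-zero.
It has no isolated vertices because the identity relation is a link from each ranked set to itself.

Follow a set $B$ along a walk.
Its rank never decreases, and it increases at every step where the current set is not tight for the
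relation being added.
So if a closed walk takes $B$ back to $B$, then all its steps are tight.
A tight step is undone by the reverse step, which proves (P2).

A tight step along $L_j$ applies $\pi_j$ to the current set.
A tight step along $L_j^{-1}$ applies $\pi_j^{-1}$: if $B'$ is $L_j^{-1}$-tight, then $B=B'-L_j$
satisfies $B+L_j=B'$ and is $L_j$-tight.
Hence, if the current set is $B$ and the current vertex is $(u,(\pi,i))$, then $\pi^{-1}(B)$ is
unchanged by tight steps.
Now let $B+p+p'=B$ for closed walks $p,p'$.
All steps of $p$ are tight and $p$ returns to its first vertex, so $B+p=B$.
This proves (P3).

Apply Theorem~\ref{thm.bk} to the structure of all closed unary and binary relations on $C$ to obtain
a map $z:V\times H\to C$.
Put $g(u)=s_{|H|}((z(u,h))_{h\in H})$.
For each $j$, all pairs $(z(u_j,h),z(v_j,h_jh))$ lie in $L_j$.
Since $L_j$ is closed, $s_{|H|}$ is symmetric, and $h\mapsto h_jh$ permutes $H$, we get
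$(g(u_j),g(v_j))\in L_j$.

A ranked set is determined by its order type and its set of ranks.
Thus, for each order type with $i$ equivalence classes, $g$ colours the $i$-element subsets of $[d]$
with colours from $C$.
There are finitely many order types.
By Ramsey's theorem, for large enough $d$ there is a set $K\subseteq[d]$ of size $2^{|C|+1}$ on which
all these colourings are constant.
Define $f(u)=g(u')$, where $u'$ is any ranked set with the order type of $u$ and ranks in $K$.
Given a link $L$ from $u$ to $v$, move the at most $2^{|C|+1}$ ranks of $u$ and $v$ into $K$ by one
strictly increasing map.
Then $L$ is a link between the resulting ranked sets $u'$ and $v'$, and
$(f(u),f(v))=(g(u'),g(v'))\in L$.
\end{proof}

\begin{lemma}\label{lem.hom}
Let $\calA$ be a finite structure with finitely many unary and binary relations that has symmetric
polymorphisms of all arities.
Then there are FO[LFP]-formulas $\chi_a(x)$, $a\in A$, that define the fibres of a homomorphism
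$\calJ\to\calA$ in every finite structure $\calJ$ which has such a homomorphism.
\end{lemma}
\begin{proof}
Let $\calC$ be a smallest substructure of $\calA$ for which there is a homomorphism
$e:\calA\to\calC$.
Every endomorphism of $\calC$ is an automorphism.
If $s$ is a symmetric polymorphism of $\calA$, then the restriction $s'$ of $e\circ s$ to $C$ is one
of $\calC$.
Composing $s'$ with the inverse of $a\mapsto s'(a,\ldots,a)$ makes it idempotent.
So $\calC$ has idempotent symmetric polymorphisms $s_N$ of all arities, and it suffices to define a
homomorphism to $\calC$.

Let $W\neq\emptyset$ be the set of homomorphisms $\calJ\to\calC$.
For elements $x,y$ of $\calJ$, possibly equal, put
\[
D_x=\{h(x)\mid h\in W\},\qquad L_{xy}=\{(h(x),h(y))\mid h\in W\}.
\]
These relations are closed, because $W$ is closed under pointwise application of the $s_N$.
For fixed $a,b\in C$ we have $(a,b)\in L_{xy}$ iff $(\calJ,\{x\},\{y\})$ has a homomorphism to
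$(\calC,\{a\},\{b\})$.
By Theorem~\ref{thm.bk} this is expressed by an FO[LFP]-formula in $x$ and $y$.

A \emph{position} is a pair $(x,B)$ with $B\subseteq D_x$.
Let $W(x,B)=\{h\in W\mid h(x)\in B\}$, and write $p\prec p'$ if $W(p)\subsetneq W(p')$.
This is a strict partial order on a finite set.
It is definable in FO[LFP], with one formula for each pair of subsets of $C$, since
$W(x,B)\subseteq W(y,B')$ iff $B+L_{xy}\subseteq B'$.
Let $\rk(p)$ be the height of $p$, i.e., the least natural number greater than $\rk(o)$ for all
$o\prec p$.
Then
\[
\rk(p)>\rk(p')\quad\text{iff}\quad\exists o\prec p\ \ \forall o'\prec p'\quad\rk(o)>\rk(o').
\]
By induction on $\rk(p')$, the relation $\rk(p)>\rk(p')$ is the only one that satisfies this
recursion.
The recursion is positive, so this relation is definable by a simultaneous least fixed point.
Consequently the order type of the ranked set $u_x=(D_x,\rk(x,\cdot))$ is definable from $x$ in
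FO[LFP].

We claim that $L=L_{xy}$ is a link from $u_x$ to $u_y$.
For $B\subseteq D_x$ we have $B\subseteq B+L-L$ and $W(x,B)\subseteq W(y,B+L)$.
The latter inclusion is an equality iff $B+L-L\subseteq B$.
So if $B$ is $L$-tight, the positions $(x,B)$ and $(y,B+L)$ have the same predecessors and the same
height.
Otherwise $(x,B)\prec(y,B+L)$ and the height increases.
The same holds for $L^{-1}=L_{yx}$, which proves the claim.

Let $f$ be as in Lemma~\ref{lem.round} and put $h^*(x)=f(u_x)$.
As there are finitely many order types, the fibres of $h^*$ are defined by FO[LFP]-formulas that do
not depend on $\calJ$.
For all $x,y$ we have $(h^*(x),h^*(y))\in L_{xy}$, so $h^*$ agrees with some homomorphism on
$\{x,y\}$.
Since all relations are at most binary, $h^*$ is a homomorphism.
\end{proof}

\begin{theorem}[Finite fixed-point theorem]\label{thm.finite}
For a finite set $\Gamma$ of open shapes in unknowns of positive arity the following are equivalent:
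\begin{enumerate}
\item Every $\Gamma$-equation has a witness in FO[LFP] on finite structures.
\item Every valid $\Gamma$-equation has an invariant solution in every finite structure.
\item $\calA_\Gamma$ has symmetric polymorphisms of all arities.
\end{enumerate}
\end{theorem}
\begin{proof}
As before, 1 implies~2.
Assume~2 and let $N\geq1$.
Let $\calB_0$ be the disjoint union of all structures $([r],\tau)$ with $r\leq\ell$ and $\tau\in A_r$.
By Herwig's theorem~\cite{Herwig95} there is a finite extension $\calB$ of $\calB_0$ such that every
isomorphism between substructures of $\calB_0$ extends to an automorphism of $\calB$.
Let $I=[N]$ and take $\ov R^*$ from Lemma~\ref{lem.sym}.

Given $\tau_1,\ldots,\tau_N\in A_r$, choose $\ov u\in U^r$ such that each $\ov u(\iota)$ is an
injective tuple in $\calB_0$ with diagram $\tau_\iota$, and put
$s(\tau_1,\ldots,\tau_N)=\ov R^*|\ov u$.
Any two choices of $\ov u$ for the same multiset of diagrams lie in one $G$-orbit.
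So $s$ is well-defined and symmetric.
It preserves the binary relations because $\ov u\circ\sigma$ is a choice for
$\tau_1|\sigma,\ldots,\tau_N|\sigma$.
It preserves $A_{r,\gamma,\pi}$ because $\ov R^*$ satisfies $\gamma(\ov u\circ\pi)$ if all
$\ov R^\iota$ do.
On arguments that do not all lie in the same $A_r$ let $s$ take a fixed value; no relation restricts
these values.
This proves~3.

Assume~3 and let $\exists\ov X\,\psi$ be a $\Gamma$-equation.
For a finite structure $\calM$ define a structure $\calJ$ in the language of $\calA_\Gamma$.
Its elements are the injective tuples over $M$ of lengths $1,\ldots,\ell$.
A tuple $\ov a$ of length $r$ belongs to $A_r$, it is related to $\ov a\circ\sigma$ by the relation
for $\sigma$, and it belongs to $A_{r,\gamma,\pi}$ iff $\psi$ imposes $\gamma(\ov a\circ\pi)$.

If $\ov R$ is a solution, then $\ov a\mapsto\ov R|\ov a$ is a homomorphism $\calJ\to\calA_\Gamma$.
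Conversely, let $h$ be a homomorphism.
Writing $\ov b=\ov a\circ\pi$, where $\ov a$ lists the distinct entries of $\ov b$, put $\ov b\in R_i$
iff $h(\ov a)\models X_i(\pi)$.
The binary relations ensure that $\ov R|\ov a=h(\ov a)$ for all $\ov a$ in $\calJ$, and then the
relations $A_{r,\gamma,\pi}$ ensure that $\ov R$ is a solution.

The domain and relations of $\calJ$ are first-order definable in $\calM$, uniformly in $\calM$.
So the formulas of Lemma~\ref{lem.hom} translate into FO[LFP]-formulas over $\calM$, by distinguishing
cases according to the lengths of tuples and splitting each fixed-point variable accordingly.
The solution $\ov R$ obtained from the homomorphism they define is thus uniformly definable, which
proves~1.
\end{proof}

\begin{example}\label{ex.sign}
Theorem~\ref{thm.finite} covers strictly more sets of open shapes than Theorem~\ref{thm.converse}.
We adapt a standard example from constraint satisfaction, cf.~\cite[Section~1.6]{BradyNotes}.
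For unary $X_1,X_2$ put $v(x)=X_1(x)-X_2(x)\in\{-1,0,1\}$, reading truth values as numbers.
Let $\Gamma$ consist of the open shapes expressing
\[
v(x)+v(y)=0\qquad\text{and}\qquad v(x)+v(y)+v(z)\geq1.
\]
Merge $N$ interpretations by taking the sign of the sum of their values at each point, where $0$ is
coded by making both predicates false.
This clearly preserves the first shape.
For the second, the three sums are at most $N$ and add up to at least $N$.
So one of them is positive, and if one is negative then the other two are positive.
Hence $\calA_\Gamma$ has symmetric polymorphisms of all arities.
But no local rule preserves $\Gamma$.
The pairs $(1,-1)$ and $(-1,1)$ force it to give the set $\{1,-1\}$ the value $0$, while the three
permutations of $(1,1,-1)$ force the value $1$.
\end{example}

We end with two limits of these results.
Theorem~\ref{thm.finite} does not extend to all shapes, and in Theorem~\ref{thm.fp} closure under a
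rule cannot be replaced by the existence of least solutions.
Both are variations on the known fact that finite-variable logics do not capture implicit definability
on finite structures~\cite{DHK95}.
The tools from finite model theory used in the proof can be found in~\cite{EF99}.

\begin{proposition}\label{prop.limits}
There is a shape, with quantifiers and placeholders, for which condition~2 of
Theorem~\ref{thm.finite} holds and condition~1 fails.
There is also a formula equation that has a least solution in every structure in which it has a
solution, but has no FO[LFP] witness, even on finite structures.
\end{proposition}
\begin{proof}
Call a $6$-ary relation $E$ on a finite set \emph{irregular} if the degrees
$|\{\ov b\mid E(a,\ov b)\}|$ of the elements $a$ are pairwise distinct.
Such a relation has no non-trivial automorphism.
By Fagin's theorem, irregularity is expressed on finite structures by a sentence
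$\exists\ov Q\,\lambda(E,\ov Q)$ with $\lambda$ first-order.
Let $\mathrm{Ax}$ say that $\lambda$ holds relativised to a unary predicate $V$, and that $<$ is a
discrete linear order on $V$ with a first and a last element.
Let $\mathrm{Iso}(X)$ say that $X$ is the graph of an $E$-isomorphism from $V$ onto its complement.
If $\mathrm{Ax}$ holds and $V$ is finite, then at most one $X$ satisfies $\mathrm{Iso}(X)$.

This $X$ is not uniformly definable in FO[LFP] on finite structures.
Otherwise it would be definable in the infinitary logic $L^j_{\infty\omega}$ for some $j$.
In a random $6$-ary relation on $N$ points the degrees are independent binomial variables with $N^5$
trials, so two given degrees coincide with probability $O(N^{-5/2})$.
Hence, with probability tending to $1$, the relation is irregular and satisfies the extension axioms
with $j$ variables.
Take the disjoint union of two copies of such a relation, with $N\geq3$.
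Let $V$ be the first copy and add $<$ and $\ov Q$ on it so that $\mathrm{Ax}$ holds.
The second copy contains $b\neq b'$ of the same atomic type.
For every $a\in V$ the pairs $(a,b)$ and $(a,b')$ are $L^j_{\infty\omega}$-equivalent: in the pebble
game Duplicator copies moves in $V$ and uses the extension axioms outside $V$.
But if $a$ is the counterpart of $b$, then only the first pair belongs to $X$.

Regard $\mathrm{Ax}\land\mathrm{Iso}(X)$ as a shape with a dummy free variable and the placeholders
$V,E,<,\ov Q$.
We have shown that condition~1 fails for it.
Any two interpretations that pass a test with a finite set $S$ agree on $S$.
So in a finite structure the intersection of all solutions of a valid equation built from this shape
is a solution, and it is invariant.

For the second claim, let $\exists Z\,\exists X\,\psi$ say that $\mathrm{Ax}$ holds, that $Z$ contains
the first element of $V$ and is closed under successor, and that $\mathrm{Iso}(X)$ holds if $Z$
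contains the last element.
If $\mathrm{Ax}$ holds and $V$ is infinite, the least solution has $X=\emptyset$, with $Z$ the set of
elements at finite distance from the first one.
If $V$ is finite, every solution has $Z\supseteq V$ and the unique isomorphism as $X$, and taking
$Z=V$ gives the least one.
A witness would define this isomorphism, which is impossible.
\end{proof}

\section{Conclusion}

We have extended the fixed-point theorem from Horn formula equations to all formula equations that
are closed under a merging rule.
For classes given by finitely many shapes in unknowns of positive arity this is best possible, and for
open shapes we have also determined the exact scope of the theorem on finite structures.
In both settings FO[LFP] provides witnesses for a class as soon as any isomorphism-invariant logic
does, including full second-order logic.

For unary unknowns and open shapes, local rules are essentially the set functions that characterise
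constraint satisfaction problems of width~1~\cite{FV98,DP99}, and the clauses in
Corollary~\ref{cor.chc} are a form of arc consistency.
The passage from tuples to their diagrams follows~\cite{BM16}.
Width~1 is known to be significant for solving infinite instances without choice or by Borel
functions~\cite{RTW17,Tardif25,Thornton22}.
These works concern finitary relations on a finite domain.
Theorem~\ref{thm.converse} allows arbitrary quantifiers and unknowns of any positive arity, with
Lemma~\ref{lem.interpol} taking the place of arc consistency.

Symmetric polymorphisms of all arities characterise solvability by the basic linear programming
relaxation~\cite{KOTYZ12}, and their connection with automorphisms was studied in~\cite{CK16}.
The result closest to Lemma~\ref{lem.hom} is due to Butti and Dalmau~\cite{BD22}, who show that the
same condition characterises the problems for which an anonymous network can compute a solution.
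Their algorithm uses iterated degrees and therefore counts, whereas Lemma~\ref{lem.hom} needs neither
counting nor an order.

Our characterisations concern classes of equations.
A single equation may have a witness although its class does not, for example by the method
of~\cite{AHS26}, and Proposition~\ref{prop.limits} shows that for single equations invariance is not
sufficient.
We have also made no attempt to bound the size of the witnesses.
Finding small merging rules automatically would be the next step towards using
Corollary~\ref{cor.chc} in a solver.

\begin{thebibliography}{99}\small

\bibitem{AHS26} F.~Achammer, S.~Hetzl, R.~A.~Schmidt.
Computing witnesses using the SCAN algorithm. arXiv:2604.27939, 2026.

\bibitem{BK14} L.~Barto, M.~Kozik.
Constraint satisfaction problems solvable by local consistency methods.
\emph{J.~ACM} 61(1), article~3, 2014.

\bibitem{BK16} L.~Barto, M.~Kozik.
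Robustly solvable constraint satisfaction problems.
\emph{SIAM J.~Comput.} 45(4), 2016. Numbering as in arXiv:1512.01157.

\bibitem{BS76} J.~Barwise, J.~Schlipf.
An introduction to recursively saturated and resplendent models.
\emph{J.~Symbolic Logic} 41(2), 531--536, 1976.

\bibitem{vB05} J.~van Benthem.
Minimal predicates, fixed-points, and definability.
\emph{J.~Symbolic Logic} 70(3), 696--712, 2005.

\bibitem{BM16} M.~Bodirsky, A.~Mottet.
Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain
constraint satisfaction. \emph{LICS}, 2016.

\bibitem{BradyNotes} Z.~Brady.
Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.

\bibitem{BradyVague} Z.~Brady.
Rounding rules and vague solutions to bounded width CSPs. Talk.

\bibitem{BD22} S.~Butti, V.~Dalmau.
The complexity of the distributed constraint satisfaction problem.
\emph{Theory Comput.\ Syst.}, 2022. doi:10.1007/s00224-022-10091-y.

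\bibitem{CK16} C.~Carvalho, A.~Krokhin.
On algebras with many symmetric operations.
\emph{Int.\ J.~Algebra Comput.} 26(5), 2016. arXiv:1406.5061.

\bibitem{DP99} V.~Dalmau, J.~Pearson.
Closure functions and width 1 problems. \emph{CP}, 1999.

\bibitem{DHK95} A.~Dawar, L.~Hella, Ph.~G.~Kolaitis.
Implicit definability and infinitary logic in finite model theory. \emph{ICALP}, 1995.

\bibitem{EF99} H.-D.~Ebbinghaus, J.~Flum.
\emph{Finite Model Theory}. Second edition, Springer, 1999.

\bibitem{FV98} T.~Feder, M.~Y.~Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: a study through
Datalog and group theory. \emph{SIAM J.~Comput.} 28(1), 57--104, 1998.

\bibitem{Hall49} M.~Hall.
Coset representations in free groups. \emph{Trans.\ Amer.\ Math.\ Soc.} 67, 421--432, 1949.

\bibitem{Herwig95} B.~Herwig.
Extending partial isomorphisms on finite structures. \emph{Combinatorica} 15(3), 365--371, 1995.

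\bibitem{HK21} S.~Hetzl, J.~Kloibhofer.
A fixed-point theorem for Horn formula equations. \emph{HCVS}, EPTCS 344, 65--78, 2021.

\bibitem{HK25} S.~Hetzl, J.~Kloibhofer.
An abstract fixed-point theorem for Horn formula equations.
\emph{ACM Trans.\ Comput.\ Log.}, 2025. doi:10.1145/3779416, arXiv:2511.08162.

\bibitem{KOTYZ12} G.~Kun, R.~O'Donnell, S.~Tamaki, Y.~Yoshida, Y.~Zhou.
Linear programming, width-1 CSPs, and robust satisfaction. \emph{ITCS}, 2012.

\bibitem{Lyndon59} R.~C.~Lyndon.
An interpolation theorem in the predicate calculus. \emph{Pacific J.~Math.} 9, 129--142, 1959.

\bibitem{NS98} A.~Nonnengart, A.~Sza{\l}as.
A fixpoint approach to second-order quantifier elimination with applications to correspondence
theory. In \emph{Logic at Work}, Physica-Verlag, 1998.

\bibitem{RTW17} D.~Rorabaugh, C.~Tardif, D.~Wehlau.
Logical compactness and constraint satisfaction problems.
\emph{Log.\ Methods Comput.\ Sci.} 13(1), 2017. arXiv:1609.05221.

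\bibitem{Schaefer78} T.~J.~Schaefer.
The complexity of satisfiability problems. \emph{STOC}, 1978.

\bibitem{Tardif25} C.~Tardif.
Constraint satisfaction problems, compactness and non-measurable sets. arXiv:2508.14838, 2025.

\bibitem{Thornton22} R.~Thornton.
An algebraic approach to Borel CSPs. arXiv:2203.16712, 2022.

\end{thebibliography}

\end{document}
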